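# A short convergence proof for the tensor greedy double block extended Kaczmarz method

Claude

*Autonomous unpublished manuscript*

## Abstract

The tensor greedy double block extended Kaczmarz (TGDBEK) method computes the minimum-norm least-squares solution of a tensor system under the t-product. We give a short proof of its linear convergence from the standard starting point, for every threshold $\eta\in(0,1]$ and every coefficient tensor without zero horizontal or lateral slices. The proof applies one elementary projection inequality twice. It gives an explicit rate, and it does not need the lower bound on the angle parameter used in earlier proofs, a parameter which can in fact vanish. We also derive the error estimate of Mabiala and Tondji, with constants at least as good as theirs. The first version of that estimate is false as printed, and we prove a corrected form.

**Keywords.** Tensor equations, extended Kaczmarz method, greedy block selection, t-product.

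## 1 Introduction

This note concerns the possibly inconsistent tensor system

$$\mathcal A*\mathcal X=\mathcal B,\tag{1}$$

where $\mathcal A\in\mathbb R^{N_1\times N_2\times N_3}$ and $\mathcal B\in\mathbb R^{N_1\times K\times N_3}$ are given and $*$ is the t-product [1]. The aim is to compute the minimum-norm least-squares solution $\mathcal X_*=\mathcal A^\dagger*\mathcal B$. Its residual is $\mathcal B^\perp=\mathcal B-\mathcal A*\mathcal X_*$.

For matrices, extended Kaczmarz methods alternate a column step for $A^\top z=0$ with a row step for $Ax=b-z$. Zouzias and Freris [2] analysed random selection of single rows and columns. Petra and Popa [3] and Popa [4] analysed selection by maximal residual. Following the greedy method of Bai and Wu [5], Niu and Zheng [6] formed row blocks by thresholding the residual, and Sun and Qin [7] used such blocks in both steps of the extended method.

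Under the t-product, the randomized method is due to Ma and Molitor [8], and extended versions to Huang and Zhong [9]. Mabiala [10] carried the method of [7] to tensors under the name TGDBEK. The main result of that paper, Theorem 3.1, asserts convergence to $\mathcal X_*$ with an estimate of the form

$$\|\mathcal X^{(k+1)}-\mathcal X_*\|_F^2\le\alpha^{k+1}\|\mathcal X^{(0)}-\mathcal X_*\|_F^2+\frac{\alpha^{k+1}-\beta^{k+1}}{\alpha-\beta}\,\Gamma.\tag{2}$$

The printed constant $\Gamma=\|\mathcal B^\perp\|_F^2$ is incorrect (Example 4.1). The revised version by Mabiala and Tondji [11, Theorem 3.2] replaces it by a multiple of $\|\mathcal B-\mathcal B^\perp\|_F^2$ and also corrects $\beta$.

Both proofs treat the two steps by different arguments, using singular values of the selected blocks. To obtain $\alpha<1$, both need every row block to capture a fixed positive fraction $\theta$ of the squared error. Example 4.1 shows that this fraction can be zero.

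We compare the row iterate instead with the solution of the consistent system that the row step is currently solving. The two steps then become the same operation, and one lemma handles both. Convergence follows from the triangle inequality, with no estimate of the thresholds, no singular values of blocks and no hypothesis on $\theta$. A few more lines give the estimate of [11], and also (2) with corrected constants and an explicit $\alpha<1$.

The ingredients have precedents. The lemma combines the standard estimate for the maximal weighted residual rule [12, 13] with the observation that projecting onto a block is at least as good as projecting onto one of its rows [14, Remark 7]. The orthogonal splitting in (11) below is the usual one [2, 10]. To our recollection, the auxiliary point $A^\dagger(b-z_k)$ also appears in the design of adaptive step sizes in [15].

Section 2 fixes notation and proves the lemma. Section 3 contains the algorithm and the convergence theorem, Section 4 the example, and Section 5 the conclusion.

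## 2 Notations and preliminaries

### 2.1 Basic notation

Tensors are written in calligraphic letters, and $[m]=\{1,\dots,m\}$. From now on, $\|\cdot\|$ always denotes the Frobenius norm. The smallest nonzero singular value of a matrix $C\neq0$ is $\sigma_{\min}(C)$. We write $V\in R(C)$ when every column of $V$ lies in the range of $C$.

We use the following standard facts about matrices.

- $CC^\dagger$ and $C^\dagger C$ are the orthogonal projectors onto $R(C)$ and $R(C^\top)=R(C^\dagger)$, respectively.
- $\|CV\|\le\|C\|\|V\|$ and $\|C^\dagger V\|\le\|V\|/\sigma_{\min}(C)$.
- $\|CV\|\ge\sigma_{\min}(C)\|V\|$ for $V\in R(C^\top)$.

### 2.2 Tensor preliminaries

The matrix $\operatorname{unfold}(\mathcal X)$ stacks the frontal slices of $\mathcal X$ vertically. The matrix $\operatorname{bcirc}(\mathcal A)$ is block circulant, with first block column $\operatorname{unfold}(\mathcal A)$. The t-product, transpose and pseudoinverse are defined by

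$$\operatorname{unfold}(\mathcal A*\mathcal X)=\operatorname{bcirc}(\mathcal A)\operatorname{unfold}(\mathcal X),$$

$$\operatorname{bcirc}(\mathcal A^\top)=\operatorname{bcirc}(\mathcal A)^\top,\qquad\operatorname{bcirc}(\mathcal A^\dagger)=\operatorname{bcirc}(\mathcal A)^\dagger.$$

Put $A=\operatorname{bcirc}(\mathcal A)$, and let $B,B^\perp,X_*$ be the unfoldings of $\mathcal B,\mathcal B^\perp,\mathcal X_*$. Unfolding preserves norms. We have $X_*=A^\dagger B$ and $A^\top B^\perp=0$.

Each horizontal slice of $\mathcal A$ corresponds to a group of $N_3$ rows of $A$, and each lateral slice to a group of $N_3$ columns. Thus $A_J=\operatorname{bcirc}(\mathcal A_{J,:,:})$ is a row submatrix of $A$, and $A_{:,U}=\operatorname{bcirc}(\mathcal A_{:,U,:})$ is a column submatrix. The norm of each group is $\sqrt{N_3}$ times the norm of its slice.

### 2.3 A projection inequality

**Lemma 2.1.** *Let the rows of a matrix $C$ be partitioned into nonzero groups $C_1,\dots,C_m$, and let $V\in R(C^\top)$. Suppose that $J\subseteq[m]$ contains an index maximizing $\|C_iV\|/\|C_i\|$. Let $P$ be the orthogonal projector onto the span of the rows of the groups in $J$. Then*

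$$\|CV\|\le\|C\|\|PV\|\qquad\text{and}\qquad\|(I-P)V\|^2\le\Big(1-\frac{\sigma_{\min}^2(C)}{\|C\|^2}\Big)\|V\|^2.$$

*Proof.* A maximizing index $i\in J$ satisfies $C_i=C_iP$, so $\|C_iV\|\le\|C_i\|\|PV\|$. By maximality, this inequality holds for every $i\in[m]$. Squaring and summing gives the first claim. The second follows from it, since $\|CV\|\ge\sigma_{\min}(C)\|V\|$ and $\|(I-P)V\|^2=\|V\|^2-\|PV\|^2$. ∎

## 3 The TGDBEK algorithm and its convergence

The algorithm divides by the norms of the horizontal and lateral slices of $\mathcal A$, so these slices must be nonzero.

**Algorithm 1 (TGDBEK [10]).** Fix $\eta\in(0,1]$ and set $\mathcal X^{(0)}=\mathcal O$, $\mathcal Z^{(0)}=\mathcal B$. For $k=0,1,\dots$, perform two steps.

1. Give each $j\in[N_2]$ the score $\|(\mathcal A_{:,j,:})^\top*\mathcal Z^{(k)}\|^2/\|\mathcal A_{:,j,:}\|^2$. Let $U_k$ consist of the indices whose score is at least $\eta$ times the largest. Set
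$$\mathcal Z^{(k+1)}=\mathcal Z^{(k)}-\mathcal A_{:,U_k,:}*(\mathcal A_{:,U_k,:})^\dagger*\mathcal Z^{(k)}.$$
2. Put $\mathcal R=\mathcal B-\mathcal Z^{(k+1)}-\mathcal A*\mathcal X^{(k)}$, and give each $i\in[N_1]$ the score $\|\mathcal R_{i,:,:}\|^2/\|\mathcal A_{i,:,:}\|^2$. Let $J_k$ consist of the indices whose score is at least $\eta$ times the largest. Set
$$\mathcal X^{(k+1)}=\mathcal X^{(k)}+(\mathcal A_{J_k,:,:})^\dagger*\mathcal R_{J_k,:,:}.$$

Let $X_k,Z_k$ be the unfolded iterates. Put $E_k=X_k-X_*$, so that $\|E_k\|=\|\mathcal X^{(k)}-\mathcal X_*\|$. The projectors used in the two steps are $Q_k=A_{:,U_k}A_{:,U_k}^\dagger$ and $P_k=A_{J_k}^\dagger A_{J_k}$. Finally, set

$$\sigma=\sigma_{\min}(A),\qquad\delta=\frac{\sigma^2}{\|A\|^2}=\frac{\sigma^2}{N_3\|\mathcal A\|^2}\in(0,1],\qquad c=\frac{\|\mathcal B-\mathcal B^\perp\|}{\sigma}.$$

**Theorem 3.1.** *Suppose that $\mathcal A$ has no zero horizontal or lateral slice. Let $\mathcal B$ and $\eta\in(0,1]$ be arbitrary, and put $\beta=1-\delta$. The iterates of Algorithm 1 converge linearly to $\mathcal X_*=\mathcal A^\dagger*\mathcal B$, in the sense that for all $k\ge0$ (with $0^0=1$),*

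$$\|E_k\|\le(k+1)\,\beta^{k/2}c.\tag{3}$$

*If $\theta\in[0,1]$ satisfies $\|P_lE_l\|^2\ge\theta\|E_l\|^2$ for all $l$, then*

$$\|E_{k+1}\|^2\le(1-\theta)^{k+1}\|E_0\|^2+\beta c^2\sum_{l=0}^k(1-\theta)^{k-l}\beta^l.\tag{4}$$

*Without any such condition, and with $\alpha=1-\delta^2/5$,*

$$\|E_{k+1}\|^2\le\alpha^{k+1}\|E_0\|^2+\frac{\alpha^{k+1}-\beta^{k+1}}{\alpha-\beta}\,c^2.\tag{5}$$

*Proof.* Define

$$W_k=Z_k-B^\perp,\qquad Y_k=X_*-A^\dagger W_k.\tag{6}$$

We have $W_0=AX_*$ and $X_0=Y_0=0$. The increments of $Z_k$ lie in $R(A)$, and those of $X_k$ lie in $R(A^\top)$. Hence $W_k\in R(A)$ and $X_k,Y_k\in R(A^\top)$ for all $k$. In particular, $AY_k=AX_*-W_k=B-Z_k$.

The residuals scored by the algorithm are therefore $A^\top W_k$ and $-A(X_k-Y_{k+1})$, and its two updates read

$$W_{k+1}=(I-Q_k)W_k,\qquad X_{k+1}-Y_{k+1}=(I-P_k)(X_k-Y_{k+1}).\tag{7}$$

Since $\eta\le1$, both $U_k$ and $J_k$ contain an index of largest score. The common factor $\sqrt{N_3}$ in the group norms does not change the maximizers. So Lemma 2.1 applies to $(C,V)=(A^\top,W_k)$ and to $(C,V)=(A,X_k-Y_{k+1})$, and gives

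$$\|W_{k+1}\|\le\sqrt\beta\,\|W_k\|,\qquad\|X_{k+1}-Y_{k+1}\|\le\sqrt\beta\,\|X_k-Y_{k+1}\|.\tag{8}$$

By the first inequality, both $X_*-Y_k=A^\dagger W_k$ and $Y_{k+1}-Y_k=A^\dagger Q_kW_k$ have norm at most $\beta^{k/2}c$. The second then yields

$$\|X_{k+1}-Y_{k+1}\|\le\sqrt\beta\,\big(\|X_k-Y_k\|+\beta^{k/2}c\big).\tag{9}$$

By induction, $\|X_k-Y_k\|\le k\beta^{k/2}c$. Adding the bound for $\|Y_k-X_*\|$ proves (3), and hence convergence.

For the other two estimates, put $p=\|P_kE_k\|$ and $r=\|W_{k+1}\|/\sigma$. Then $r^2\le\beta^{k+1}c^2$, and

$$\|P_kA^\dagger W_{k+1}\|\le r,\qquad\|W_{k+1}\|\le\|A\|\,r.\tag{10}$$

By (6) and (7), $E_{k+1}=(I-P_k)E_k-P_kA^\dagger W_{k+1}$. The two terms are orthogonal, so

$$\|E_{k+1}\|^2\le\|E_k\|^2-p^2+r^2.\tag{11}$$

Inserting $p^2\ge\theta\|E_k\|^2$ and iterating proves (4).

For (5), use the first inequality of Lemma 2.1 with $V=X_k-Y_{k+1}=E_k+A^\dagger W_{k+1}$. Together with (10), it gives

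$$\sigma\|E_k\|\le\|AE_k\|\le\|AV\|+\|W_{k+1}\|\le\|A\|(p+2r).$$

By the Cauchy–Schwarz inequality and $\delta\le1$,

$$\delta\|E_k\|^2\le(p+2r)^2\le\Big(1+\frac4\delta\Big)(p^2+\delta r^2)\le\frac5\delta\,(p^2+\delta r^2).$$

Substituting the resulting lower bound for $p^2$ into (11), and using $(1+\delta)(1-\delta)\le1$, we obtain

$$\|E_{k+1}\|^2\le\alpha\|E_k\|^2+(1+\delta)r^2\le\alpha\|E_k\|^2+\beta^kc^2.\tag{12}$$

Iterating proves (5). ∎

The next two remarks compare these constants with the earlier ones.

**Remark 3.2 (the estimate of [11]).** The estimate in [11, Theorem 3.2] is (4), with $\theta$ the infimum of $\|P_lE_l\|^2/\|E_l\|^2$, after three replacements:

- $1-\theta$ becomes $1-\theta\kappa$, where $\kappa\in(0,1]$ measures the conditioning of the row blocks;
- $\beta$ becomes $1-\eta\delta$;
- the denominator $\sigma$ of $c$ becomes $\min_{\emptyset\ne J\subseteq[N_1]}\sigma_{\min}(A_J)$, which is at most $\sigma$.

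None of these decreases the right-hand side. Thus (4) implies that estimate, including the case in which its two rates coincide.

**Remark 3.3 (the block-dependent constants of [10]).** Our $\alpha$ has the form $1-\theta'\sigma^2/\sigma_{\max}^2(A)$ stated in [10], with the explicit value $\theta'=\delta\sigma_{\max}^2(A)/(5\|A\|^2)\in(0,1]$. The argument in [10] also lets the other two constants depend on the selected blocks. Estimate (5) admits both refinements.

*(a) Row blocks.* If $J\supseteq J_k$, then $P_k=P_kA_J^\dagger A_J$. The matrix $A_JA^\dagger W_{k+1}$ is a row submatrix of $W_{k+1}$, so
$$\|P_kA^\dagger W_{k+1}\|\le\|W_{k+1}\|/\sigma_{\min}(A_J).$$
Let $\gamma$ be either $\min_k\sigma_{\min}^2(A_{J_k})$, or $\sigma_{\min}^2(A_J)$ with $J=\bigcup_kJ_k$. Since $\gamma\le\|A\|^2$, (10) holds with $r=\|W_{k+1}\|/\sqrt\gamma$. Hence (5) holds with $\|\mathcal B-\mathcal B^\perp\|^2/\gamma$ in place of $c^2$.

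*(b) Column blocks.* For $k\ge1$ we have $A_{:,U_{k-1}}^\top W_k=0$. As in [5, 10], these groups can be omitted from the sum in the proof of Lemma 2.1. This gives
$$\sigma^2\|W_k\|^2\le\nu\|Q_kW_k\|^2,\qquad\nu=N_3\big(\|\mathcal A\|^2-\min_l\|\mathcal A_{:,U_l,:}\|^2\big).$$
If $W_1\ne0$, then $\nu\ge\sigma^2$ and $\|W_{k+1}\|^2\le(1-\delta)(1-\sigma^2/\nu)^k\|W_0\|^2$. So (12) and (5) hold with $\beta=1-\sigma^2/\nu$. If $W_1=0$, they hold with $\beta=0$.

We do not claim the values of $\beta$ written in [10], which differ between its statement and its proof and are abandoned in [11]. The derivation there supports only the minimum over $l$, although it uses the maximum. It also omits the factor $N_3$ by assuming $\sigma_{\max}(\operatorname{bcirc}(\mathcal C))\le\|\mathcal C\|$, which fails for the $1\times1\times2$ tensor of ones.

## 4 A numerical example

The following exact computation shows why the earlier statements need correction.

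**Example 4.1.** Take $N_3=K=1$, $\eta=1$ and

$$A=\begin{bmatrix}1&0&0\\1&0&0\\2&5&0\\2&0&5\end{bmatrix},\qquad B=\begin{bmatrix}1/2\\-1/2\\5\\5\end{bmatrix}.$$

Then $X_*=(0,1,1)^\top$ and $B^\perp=(\tfrac12,-\tfrac12,0,0)^\top$. The first two iterations are as follows.

| $k$ | column scores | $U_k$ | $(B-Z_{k+1})^\top$ | row scores | $J_k$ | $X_{k+1}^\top$ |
|---|---|---|---|---|---|---|
| 0 | $40,25,25$ | $\{1\}$ | $(2,2,4,4)$ | $4,4,\frac{16}{29},\frac{16}{29}$ | $\{1,2\}$ | $(2,0,0)$ |
| 1 | $0,1,1$ | $\{2,3\}$ | $(2,2,5,5)$ | $0,0,\frac1{29},\frac1{29}$ | $\{3,4\}$ | $\frac1{33}(70,5,5)$ |

The error $E_0=-(0,1,1)^\top$ is orthogonal to the rows in $J_0$, so $P_0E_0=0$. The parameter $\theta$ defined in the proofs of [10, 11] is therefore zero, and their factor $\alpha$ equals $1$. The inequality of [11] remains true here, but it does not imply convergence.

Next, $\|E_0\|^2=2$ and $\|E_2\|^2>4$. For $k=1$ and $\Gamma=\|B^\perp\|^2=\tfrac12$, the right-hand side of (2) is $2\alpha^2+(\alpha+\beta)/2$. This is at most $3$ whenever $0\le\alpha\le1$ and $\beta\le1$. The inequality printed in [10, Theorem 3.1] thus fails for every admissible choice of its parameters.

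## 5 Conclusion

Each step of TGDBEK is a greedy projection for a consistent system, so one inequality controls both. This gives linear convergence to $\mathcal A^\dagger*\mathcal B$ with the explicit bound (3), uniformly in $\eta\in(0,1]$, together with the estimate of [11] and a corrected form of the estimate of [10]. The proof uses only that each selected block contains an index of largest score, so it applies to every selection rule with this property.
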